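\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\ub}{\underline b}
\newcommand{\uk}{\underline k}
\newcommand{\uF}{\underline F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Condensation and the vanishing discount limit]
{Condensation and the vanishing discount limit in risk-sensitive control of jump Markov processes with continuous jump densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

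\begin{abstract}
We let the discount rate $\alpha$ tend to zero in the risk-sensitive discounted control problem for jump Markov processes on a locally compact state space. We assume a continuous jump density, irreducibility, and a Lyapunov condition that restricts the cost only outside a compact set. The ergodic Hamilton-Jacobi-Bellman (HJB) equation may have no positive solution dominated by the Lyapunov function. We prove that it always has a solution in measures, that every limit point of the normalized discounted value functions is such a solution, and that limits of discounted optimal controls are ergodic optimal. The scaled discounted cost converges at rate $O(\alpha)$ below a critical risk parameter, and at rate $O(\sqrt{\alpha\log(1/\alpha)})$ for all parameters under a polynomial volume condition. When the solution has a singular part that moves with the risk parameter, we find the exact first correction under nondegeneracy conditions. A Gaussian model with two actions attains the rate $\sqrt{\alpha\log(1/\alpha)}$.
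\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper concerns the passage from the discounted to the ergodic risk-sensitive criterion for continuous-time Markov decision processes (CTMDPs). With discount rate $\alpha$ and risk parameter $\theta$, the discounted value function solves
\begin{equation}\label{dHJB}
\alpha\theta\frac{\partial\varphi_\alpha}{\partial\theta}(\theta,x)
=\min_{a\in A}\Big[\int_S q(dy|x,a)\varphi_\alpha(\theta,y)+\theta c(x,a)\varphi_\alpha(\theta,x)\Big].
\end{equation}
See \cite{GS} for finite state spaces and [\cite{GP}, \cite{GZ}, \cite{PP}] for general ones. A main use of \eqref{dHJB} is to let $\alpha\to0$ and reach the ergodic equation
\begin{equation}\label{eHJB}
\lambda h(x)=\min_{a\in A}\Big[\int_S q(dy|x,a)h(y)+\theta c(x,a)h(x)\Big].
\end{equation}
For this method we refer to [\cite{DS}, \cite{KP}, \cite{MR}] and the survey \cite{BB}. For finite chains in discrete time, the convergence of the discounted values is proved under communication or mixing assumptions in [\cite{BPS}, \cite{CH}]. On a countable state space, \eqref{eHJB} is solved in \cite{BP} by an eigenvalue method that avoids discounting.

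On a general state space, Pal and Pradhan \cite{PP} obtained an ergodic optimal control under a Lyapunov condition and a small cost condition. Golui and Pal \cite{GP}, whose paper is our starting point, solved \eqref{dHJB} with unbounded transition and cost rates for a fixed $\alpha$. When the cost is not small there is an obstruction, well known for linear equations: a nonlocal operator on a continuum may have a singular measure in place of a principal eigenfunction. This condensation appears in Kingman's mutation-selection model \cite{Ki} and is studied in [\cite{BuB}, \cite{CG}, \cite{Co1}, \cite{Co2}]. Our notion of solution and Theorem \ref{thm:class} extend Coville's linear results [\cite{Co1}, \cite{Co2}] to the Bellman operator.

Here we carry the vanishing discount method through condensation. We assume that the jumps have a continuous density, that the model is irreducible, and that a Lyapunov condition holds outside a compact set (Assumptions \ref{A1} and \ref{A2}). The density is an extra hypothesis compared with \cite{GP}. The rates may be unbounded, the controls may be history-dependent, and on the compact set the cost may be arbitrarily large. We obtain three results.
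\begin{enumerate}
\item For every $\theta\in(0,1]$, equation \eqref{eHJB} has a solution in measures. Its eigenvalue $\lambda(\theta)$ is $\theta$ times the optimal ergodic cost, and its minimizing selectors are optimal. We describe all solutions (Theorems \ref{thm:exist} and \ref{thm:class}).
\item As $\alpha\to0$, $\alpha\theta\,\partial_\theta\log\varphi_\alpha\to\lambda(\theta)$ locally uniformly. All limit points of the normalized value functions are solutions in measures, and limits of discounted optimal controls are ergodic optimal (Theorem \ref{thm:main}).
\item Consider the error $\alpha\log\varphi_\alpha(\theta,x)-\int_0^\theta\lambda(s)\,ds/s$. It is $O(\alpha)$ below a critical parameter. It is $O(\sqrt{\alpha\log(1/\alpha)})$ for all parameters under a volume condition that holds for H\"older data in $\mathbb R^d$ (Theorem \ref{thm:rate}). Under nondegeneracy conditions on a moving singular part we compute the first correction with its constant (Theorems \ref{thm:local} and \ref{thm:global}). The second rate is attained, so its logarithm cannot be removed (Proposition \ref{prop:ex}).
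\end{enumerate}

The slow rate has the following origin. Under condensation, the expected exponential cost is dominated by paths that stay for a long time near one unfavourable state. Discounting replaces $\theta$ by $\theta e^{-\alpha t}$, so this state moves. A path can follow it only by jumping, and each sufficiently accurate jump costs a power of $\alpha$ in probability. The rate balances these jumps against the loss from lagging behind. The proof of (2) rests on a Liouville theorem, which we obtain by comparing a solution with its time translates, in the spirit of the sliding method \cite{BN}.

Section 2 contains the model, the assumptions and the discounted equation. In Section 3 we introduce measure solutions and use them to estimate the growth of the value function. Section 4 proves their existence and classifies them. The vanishing discount limit is taken in Section 5, and its rate is found in Section 6. Section 7 treats a Gaussian example.

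\section{The control problems}

The model has the following elements.
\begin{itemize}
\item The state space $S$ is a locally compact separable metric space, and $\nu$ is a Radon measure on $S$ with full support.
\item The action space $A$ is a compact metric space.
\item The cost rate $c:S\times A\to[0,\infty)$ is continuous.
\item The transition rate is
\[
q(dy|x,a)=k(x,a,y)\nu(dy)-\bar q(x,a)\delta_x(dy),\qquad \bar q(x,a):=\int_Sk(x,a,y)\nu(dy),
\]
where $k:S\times A\times S\to[0,\infty)$ is continuous.
\end{itemize}
The class $\Pi$ of randomized history-dependent controls, the state process $\xi_s$ and the expectations $E^\pi_x$ are constructed as in [\cite{GP}, \cite{KR}]. Put $c_s:=\int_Ac(\xi_s,a)\pi(da|\omega,s)$ and
\begin{align*}
\varphi_\alpha(\theta,x)&:=\inf_{\pi\in\Pi}E^\pi_x\exp\Big(\theta\int_0^\infty e^{-\alpha s}c_s\,ds\Big),\\
\Gamma(\theta,x,\pi)&:=\limsup_{T\to\infty}\frac1T\log E^\pi_x\exp\Big(\theta\int_0^Tc_s\,ds\Big).
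\end{align*}
For $\theta\in(0,1]$, the optimal discounted cost is $\mathscr J^*_\alpha(\theta,x):=\theta^{-1}\log\varphi_\alpha(\theta,x)$, and the ergodic cost of $\pi$ is $\Gamma(\theta,x,\pi)/\theta$. A control is \emph{ergodic optimal} if it minimizes the latter for all $x$.

For a measure $\psi$ and a function $u$ on $S$ we write
\begin{gather*}
F_\psi(x,a):=\int_Sk(x,a,y)\psi(dy),\qquad b_\theta(x,a):=\theta c(x,a)-\bar q(x,a),\\
\cL^a_\theta u(x):=F_{u\nu}(x,a)+b_\theta(x,a)u(x).
\end{gather*}
Thus $\cL^a_\theta$ is the operator in the brackets of \eqref{dHJB} and \eqref{eHJB}. We also put $\ub_\theta(x):=\min_ab_\theta(x,a)$, $\uk(x,y):=\min_ak(x,a,y)$ and $\uF_\psi(x):=\int\uk(x,y)\psi(dy)$.

\begin{assumption}\label{A1}
There are a continuous function $V\ge1$ with compact sublevel sets, a compact set $S_0$ which is the closure of a nonempty open set, and constants $\beta>1$, $\delta\in(0,1]$, $M_0\ge1$ such that, with $W:=V^\beta$,
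\begin{enumerate}[(i)]
\item $F_{W\nu}$ is locally bounded on $S\times A$;
\item $\cL^a_\beta W(x)\le-\beta\delta W(x)$ for all $x\notin S_0$, $a\in A$;
\item $k(x,a,y)\le M_0V(x)$ for all $x\in S$, $a\in A$, $y\in S_0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
For all $x,y\in S$ there are $n\ge1$ and $x=x_0,\dots,x_n=y$ with $\uk(x_i,x_{i+1})>0$ for $0\le i<n$.
\end{assumption}

Both assumptions are in force throughout. If $S$ is compact, Assumption \ref{A1} holds for every cost, with $S_0=S$ and $V=1$.

Choose $\rho\ge0$ with $\cL^a_\beta W\le\beta\rho W$ on $S$. For $0\le\theta\le\beta$, the concavity of $r\mapsto r^{\theta/\beta}$ gives
\begin{equation}\label{drift}
\cL^a_\theta V^\theta\le\theta\rho V^\theta\ \text{ on }S,\qquad \cL^a_\theta V^\theta\le-\theta\delta V^\theta\ \text{ off }S_0 .
\end{equation}
By Dynkin's formula, stopped on leaving $\{V\le n\}$, the process does not explode, $\sup_sE^\pi_xV(\xi_s)<\infty$, and
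\begin{equation}\label{Gamma}
0\le\Gamma(\theta,x,\pi)\le\rho\theta,\qquad 0\le\theta\le\beta .
\end{equation}

The following notation is used often.
\begin{itemize}
\item $m(\theta):=\max_{S_0}\ub_\theta$ and $\omega(\eta):=\inf_{\theta\in[0,1]}\nu\{x\in S_0:\ub_\theta(x)\ge m(\theta)-\eta\}$. By uniform continuity and compactness, $\omega(\eta)>0$ for $\eta>0$.
\item $C_0:=2(M_0+1)/\delta$, and $\cC$ is the cone of Radon measures $\psi$ with $\psi\le C_0\psi(S_0)V\nu$ on $S_0^c$. It carries the vague topology. The map $\psi\mapsto\psi(S_0)$ is continuous on $\cC$. So is $(\psi,x,a)\mapsto F_\psi(x,a)$, because $\int_{\{V>n\}}kV\,d\nu\le n^{1-\beta}F_{W\nu}$. For the same reason $\bar q$ is continuous.
\item $\cP:=\{\psi\in\cC:\psi(S_0)=1\}$. This set is convex, compact and metrizable. We let $C_1$ be the maximum of $F_\psi(x,a)$ over $\cP\times S_0\times A$.
\item $C$ is a positive constant that may change from line to line.
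\end{itemize}
Borel minimizing selectors exist wherever we use them, by \cite[Proposition 7.33]{BS}.

A \emph{schedule} is a nondecreasing, integrable, Lipschitz function $\vartheta:(-\infty,0]\to[0,1]$. We shall study the equation
\begin{equation}\label{evol}
\partial_tU=\min_{a\in A}\cL^a_{\vartheta(t)}U .
\end{equation}
For $\vartheta(t)=e^{\alpha t}$ it is \eqref{dHJB} in the variable $t=\alpha^{-1}\log\theta$. The next lemma applies to a subsolution minus a supersolution of \eqref{evol}.

\begin{lemma}\label{lem:comp}
Let $J$ be an interval, $\vartheta:J\to[0,1]$ continuous and $D\subset S$ Borel. Let $w$ be Borel on $J\times S$, with $-CW\le w\le CV$ locally uniformly in $t$, and $w\le0$ off $D$. Suppose that for $x\in D$ the function $w(\cdot,x)$ is locally absolutely continuous and $\partial_tw\le\max_a\cL^a_{\vartheta(t)}w$ a.e. Then $w\le0$ in each of the following cases:
\begin{enumerate}[(a)]
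\item $J=[t_0,t_1]$ and $w(t_0,\cdot)\le0$;
\item $J=(-\infty,t_1]$, $D=S_0^c$ and $e^{\delta t}\sup_S(w^+(t,\cdot)/V)\to0$ as $t\to-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\eps>0$, $z:=w-\eps e^{\beta\rho t}W$ satisfies the same differential inequality and is negative outside a compact set. On that set $\bar q+c$ is bounded. Hence $y(t):=\sup_{s\le t,\,x}z^+(s,x)$ is finite and satisfies $y(t)\le C\int_{t_0}^ty$. So $y=0$, and we let $\eps\to0$.

(b) Put $B:=\sup_S(w^+(t_0,\cdot)/V)$. By \eqref{drift}, part (a) applies to $w-Be^{-\delta(t-t_0)}V$. Let $t_0\to-\infty$.
\end{proof}

\begin{lemma}\label{lem:harnack}
Let $\chi>0$ be continuous on $S$ and let $D$ be compact. There are $n$ and $C$ with the following property. If Radon measures $\psi_0\ge\psi_1\ge\cdots$ satisfy $\psi_j\ge\chi\uF_{\psi_{j+1}}\nu$ for all $j$, then $\uF_{\psi_0}\ge C^{-1}\psi_n(S_0)$ on $D$.
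\end{lemma}

\begin{proof}
Join $x\in D$ to $y\in S_0$ as in Assumption \ref{A2}. Choose relatively compact open sets $O_i\ni x_i$ with $\inf_{O_i\times O_{i+1}}\uk>0$. Then $\uF_{\psi_0}\ge C^{-1}\psi_0(O_1)$ on $O_0$, and $\psi_{i-1}(O_i)\ge C^{-1}\psi_i(O_{i+1})$ for $1\le i<n$. Thus $\uF_{\psi_0}\ge C^{-1}\psi_n(O_n)$ on $O_0$. For fixed $x$, cover $S_0$ by finitely many sets $O_n$ and intersect the corresponding sets $O_0$. Then cover $D$ by finitely many such intersections.
\end{proof}

For a schedule $\vartheta$ define
\[
U(t,x):=\inf_{\pi\in\Pi}E^\pi_x\exp\Big(\int_0^\infty\vartheta(t-s)c_s\,ds\Big),\qquad N(t):=\int_{S_0}U(t,x)\nu(dx).
\]
Part (a) below is of the same kind as the results of [\cite{GP}, \cite{GZ}]. We prove it because the Lyapunov constants in \cite{GP} are tied to $\alpha$.

\begin{proposition}\label{prop:U}
\begin{enumerate}[(a)]
\item $U$ is nondecreasing and $C^1$ in $t$, solves \eqref{evol}, and satisfies
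\[
1\le U(t,x)\le\bar U(t,x):=V(x)^{\vartheta(t)}\exp\Big(\rho\int_{-\infty}^t\vartheta\Big).
\]
If $f$ is a minimizing selector of \eqref{evol}, the Markov control $f(t-s,\xi_{s-})$ attains $U(t,x)$.
\item $U(t,\cdot)\nu\in\cC$ and $0\le N'\le CN$. For $x$ in a compact set $D$ and $a\in A$,
\[
C^{-1}N(t)\le F_{U(t,\cdot)\nu}(x,a)\le CN(t),\qquad U(t,x)\ge C^{-1}N(t).
\]
The constants depend on $D$ but not on the schedule.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $U_n$ solve \eqref{evol} on $[-n,0]\times\{V\le n\}$, with $U_n=1$ for $t\le-n$ or $V>n$. This is a Lipschitz differential equation in $C(\{V\le n\})$. The constant $1$ is a subsolution, and $\bar U$ is a supersolution by \eqref{drift}. Lemma \ref{lem:comp} gives $1\le U_n\le U_{n+1}\le\bar U$. By Dini's theorem in $a$ and dominated convergence, $\tilde U:=\lim U_n$ solves \eqref{evol} in integrated form. The right side is continuous in $t$, so $\tilde U$ is $C^1$ in $t$.

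Put $X_s:=\int_0^s\vartheta(t-r)c_r\,dr$. The process $Y_s:=e^{X_s}\tilde U(t-s,\xi_s)$ is a local submartingale under every control, and a local martingale under the selector. By \eqref{drift}, $Y_s^\beta$ is dominated by the nonnegative supermartingale $e^{\beta X_s}\bar U(t-s,\xi_s)^\beta$. So the values of $Y$ at bounded stopping times are uniformly integrable. Since $E^\pi_xV(\xi_s)$ is bounded, $\bar U(t-s,\xi_s)\to1$ and $Y_s\to e^{X_\infty}$ in probability. Hence $\tilde U=U$ and the selector is optimal. Monotonicity follows from the definition of $U$.

(b) Fix $t_1$ and put $w:=(U-C_0N(t_1)V)1_{S_0^c}$ for $t\le t_1$. Off $S_0$, Assumption \ref{A1}(iii) and \eqref{drift} give
\begin{equation}\label{cone}
\cL^a_{\vartheta(t)}U\le\cL^a_{\vartheta(t)}w+(M_0-\delta C_0)N(t_1)V\le\cL^a_{\vartheta(t)}w .
\end{equation}
So $w\le0$ by Lemma \ref{lem:comp}(b), that is, $U(t_1,\cdot)\le C_0N(t_1)V$ off $S_0$. This gives the upper bound on $F$, and then $N'\le CN$ by \eqref{evol}. Next, \eqref{evol} and monotonicity give $U(t,\cdot)\ge\chi\uF_{U(t-1,\cdot)\nu}$ with $\chi:=\exp(-\max_a\bar q)$. The lower bounds follow from Lemma \ref{lem:harnack} with $\psi_j=U(t-j,\cdot)\nu$, since $N(t-n)\ge e^{-Cn}N(t)$.
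\end{proof}

\section{Measure solutions of the ergodic HJB equation}

In this section we give a meaning to \eqref{eHJB} for measures. We then show that any solution controls the growth of $N(t)$.

\begin{definition}
Let $\theta\in[0,1]$. A \emph{measure solution} for $\theta$ is a pair $(\lambda,\psi)$ with $\lambda\in\mathbb R$ and $\psi=h\nu+\sigma$, where
\begin{enumerate}[(i)]
\item $h:S\to(0,\infty]$ is Borel, $\nu$-integrable on $S_0$, and at most $CV$ off $S_0$;
\item $\sigma$ is a finite nonnegative measure carried by $\{h=\infty\}$;
\item for every $x\in S$,
\begin{equation}\label{mHJB}
\lambda=\min_{a\in A}\Big[b_\theta(x,a)+\frac{F_\psi(x,a)}{h(x)}\Big].
\end{equation}
\end{enumerate}
It is \emph{normalized} if $\psi(S_0)=1$.
\end{definition}

If $h$ is finite everywhere, then $\sigma=0$ and \eqref{mHJB} is \eqref{eHJB}. In general $F_\psi$ is positive and continuous, and \eqref{mHJB} is equivalent to
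\begin{equation}\label{recip}
\frac1{h(x)}=\max_{a\in A}\frac{\lambda-b_\theta(x,a)}{F_\psi(x,a)},
\end{equation}
with the same optimizing actions. Hence $1/h$ is continuous, $\ub_\theta\le\lambda$ on $S$, and $\{h=\infty\}=\{\ub_\theta=\lambda\}$ is a compact $\nu$-null subset of $S_0$.

\begin{lemma}\label{lem:verif}
Let $\mu\in\mathbb R$, let $F>0$ be continuous on $S\times A$, and let $h:S\to(0,\infty]$ satisfy $1/h=\max_a(\mu-b_\theta)/F$ and $F_{h\nu}\le F$. Then $\mu\ge0$, and $\Gamma(\theta,x,f)\le\mu$ for every Borel maximizing selector $f$.
\end{lemma}

\begin{proof}
For $\eta>0$ put $h_\eta(x):=F(x,f(x))/(\mu+\eta-b_\theta(x,f(x)))$. This function is locally bounded, bounded away from zero on $S_0$, and at most $h$. Therefore $\cL^f_\theta h_\eta\le(\mu+\eta)h_\eta$. By \eqref{drift}, for small $\zeta>0$ the function $v:=h_\eta+\zeta V$ satisfies $\cL^f_\theta v\le\max(\mu+2\eta,-\delta)v$. Since $v\ge\zeta$, Dynkin's formula and Fatou's lemma give $\Gamma(\theta,x,f)\le\max(\mu+2\eta,-\delta)$. Let $\eta\to0$ and recall that $\Gamma\ge0$.
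\end{proof}

\begin{lemma}\label{lem:apriori}
Every normalized measure solution satisfies $h\le C_0V$ off $S_0$, $\max(m(\theta),0)\le\lambda\le m(\theta)+C_1\nu(S_0)$, and
\begin{equation}\label{hbound}
\frac{C^{-1}}{\lambda-\ub_\theta}\le h\le\frac{C_1}{\lambda-\ub_\theta}\quad\text{on }S_0 .
\end{equation}
Moreover, for all $a\in A$ and $\theta'\in[0,1]$,
\begin{equation}\label{C2}
\cL^a_{\theta'}V\le-\delta V+C_2h,\qquad \cL^a_{\theta'}W\le-\delta W+C_2h .
\end{equation}
The constants $C$ and $C_2\ge1$ depend only on the model.
\end{lemma}

\begin{proof}
Lemma \ref{lem:verif} gives $\lambda\ge0$. As in \eqref{cone}, $w:=(h-C_0V)1_{S_0^c}$ satisfies $0\le\lambda h\le\cL^a_\theta w$ off $S_0$. So $w\le0$ by Lemma \ref{lem:comp}(b), and $\psi\in\cP$. The upper bound in \eqref{hbound} now follows from \eqref{recip}. If $\lambda>m(\theta)$, then $1=\int_{S_0}h\,d\nu\le C_1\nu(S_0)/(\lambda-m(\theta))$, which bounds $\lambda$. By \eqref{recip}, $h\ge\uF_\psi/(C+\max_a\bar q)$. Lemma \ref{lem:harnack} with $\psi_j\equiv\psi$ gives $F_\psi\ge C^{-1}$ on $S_0\times A$, and hence the lower bound in \eqref{hbound}. In particular $h\ge C^{-1}$ on $S_0$, and \eqref{C2} follows from \eqref{drift}.
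\end{proof}

For the rest of this section, fix a schedule and times $t_0<t_1\le0$. Constants $C$ depend only on the model. Fix $\epsilon_0>0$ with $8C_2\epsilon_0\le\delta$ and $4\epsilon_0\int_{S_0}W\,d\nu\le1$. The first growth estimate uses finite solutions.

\begin{lemma}\label{lem:barrier}
For $t\in[t_0,t_1]$, let $(\lambda_t,h_t\nu)$ be a normalized solution for a parameter $\theta(t)\le\vartheta(t)$. Suppose that $\lambda_t$ is continuous and that $h_t(x)$ is finite and Lipschitz in $t$. Let $\epsilon(t)$ be a $C^1$ function with
\[
0<\epsilon\le2\epsilon_0,\quad \epsilon(t_0)\ge\epsilon_0,\quad \epsilon'\ge-\delta\epsilon/2,\quad |\partial_th_t|\le\delta\epsilon W/4 .
\]
Then
\[
N(t_1)\ge\frac{N(t_0)}{C\max_{S_0}h_{t_0}}\exp\int_{t_0}^{t_1}(\lambda_t-C_2\epsilon)\,dt .
\]
If $\theta(t)\equiv\vartheta(t)$, then also $N(t_1)\le C\sup_{S_0}U(t_0,\cdot)\exp\int_{t_0}^{t_1}(\lambda_t+C_2\epsilon)\,dt$.
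\end{lemma}

\begin{proof}
Put $v_\pm:=(h_t\pm\epsilon W)\exp\int_{t_0}^t(\lambda\pm C_2\epsilon)$. Since $\lambda\ge0$ and $C_2\epsilon\le\delta/4$, \eqref{C2} gives, for every $a$,
\[
(\lambda-C_2\epsilon)(h-\epsilon W)+\partial_th-\epsilon'W\le(\lambda-C_2\epsilon)h+\delta\epsilon W\le\cL^a_\vartheta(h-\epsilon W).
\]
So $v_-$ is a subsolution of \eqref{evol}. The function $v_-(t_0,\cdot)$ is at most $C\max_{S_0}h_{t_0}$, and it is negative outside a compact set depending only on the model. On that set $U(t_0,\cdot)\ge C^{-1}N(t_0)$. Apply Lemma \ref{lem:comp}(a) and use $\int_{S_0}(h-\epsilon W)\,d\nu\ge1/2$.

If $\theta(t)\equiv\vartheta(t)$, then for a minimizing action $a$,
\[
(\lambda+C_2\epsilon)(h+\epsilon W)+\partial_th+\epsilon'W\ge(\lambda+C_2\epsilon)h-\delta\epsilon W\ge\cL^a_\vartheta(h+\epsilon W).
\]
So $v_+$ is a supersolution. Since $U(t_0,\cdot)\le C\sup_{S_0}U(t_0,\cdot)\,W$, the upper bound follows in the same way.
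\end{proof}

In general $h$ is unbounded, and we control $U(t_0,\cdot)$ on $S_0$ only through its integral. We handle both difficulties by changing the control on a set of small measure.

\begin{lemma}\label{lem:patch}
Let $(\lambda,h\nu+\sigma)$ be a normalized measure solution for some parameter, with minimizing selector $f$. Let $\ell$ be continuous on $[t_0,t_1]$, let $M,H\ge1$ and $\zeta,\xi\in(0,1]$. Put
\[
G(s,t,x):=\exp\int_s^t\big(\ub_{\vartheta(r)}(x)-\ell(r)\big)dr,\qquad C_3:=C_1+\max_{S_0\times A}(F_{V\nu}+2M_0V).
\]
Suppose that for all $t\in[t_0,t_1]$:
\begin{enumerate}[(i)]
\item $\cL^f_{\vartheta(t)}(h+\zeta V)+2\xi M_0V\le\ell(t)(h+\zeta V)$ on $S_0^c\cup\{h\le M\}$;
\item $G(t_0,t,\cdot)\le H$ on $S_0$, and $C_3\int_Y\int_{t_0}^tG(s,t,x)\,ds\,\nu(dx)\le\xi$ for every Borel $Y\subset S_0$ with $\nu(Y)\le2/M$.
\end{enumerate}
Then $N(t_1)\le C(M+1/\zeta+H/\xi)\,N(t_0)\exp\int_{t_0}^{t_1}\ell$.
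\end{lemma}

\begin{proof}
Let $u_0:=U(t_0,\cdot)/N(t_0)$ and $Y:=\{x\in S_0:h+u_0>M\}$, so that $\nu(Y)\le2/M$. Put $\chi:=\min(\min_{S_0}h/M,\ \zeta/C_0,\ \xi/H)$ and
\[
v(t,x):=\begin{cases}h(x)+\zeta V(x),&x\notin Y,\\ \chi u_0(x)G(t_0,t,x)+C_3\int_{t_0}^tG(s,t,x)\,ds,&x\in Y.\end{cases}
\]
Then $v(t_0,\cdot)\ge\chi u_0$, and $\int_Yv\,d\nu\le2\xi$ by (ii). Consequently
\[
F_{v\nu}\le F_{(h+\zeta V)\nu}+2\xi M_0V,
\]
and the right side is at most $C_3$ on $S_0\times A$. Off $Y$, (i) gives $\cL^f_\vartheta v\le\ell v$. On $Y$, an action $a$ minimizing $b_\vartheta$ gives $\cL^a_\vartheta v\le C_3+\ub_\vartheta v=\partial_tv+\ell v$. Thus $v\exp\int_{t_0}^t\ell$ is a supersolution of \eqref{evol}. Apply Lemma \ref{lem:comp}(a) and integrate over $S_0$.
\end{proof}

\begin{proposition}\label{prop:growth}
For $i=0,1$, let $\lambda_i$ be the eigenvalue of a measure solution for $\vartheta(t_i)$. With $T:=t_1-t_0$, for every $\eta\in(0,1]$,
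\[
C^{-1}\eta\,\omega(\eta)\,e^{(\lambda_0-2\eta)T}\le\frac{N(t_1)}{N(t_0)}\le C(1+T)^2e^{\lambda_1T}.
\]
\end{proposition}

\begin{proof}
Suppose first that $\lambda_0-m(\vartheta(t_0))\le\eta$. We have $\partial_tU\ge\ub_{\vartheta(t_0)}U$, and $U(t_0,\cdot)\ge C^{-1}N(t_0)$ on $S_0$. Integration over the set defining $\omega(\eta)$ gives the lower bound. In the opposite case, $\max_{S_0}h\le C_1/\eta$ by \eqref{hbound}. We then apply Lemma \ref{lem:barrier} with $h_t\equiv h$ and $\epsilon(t)=\epsilon_0e^{-\delta(t-t_0)/2}$.

For the upper bound, apply Lemma \ref{lem:patch} to the solution for $\vartheta(t_1)$. Put $\eta':=1/(1+T)$ and take
\[
\ell=\lambda_1+\eta',\quad\zeta=\eta'/C_2,\quad\xi=\zeta\delta/(2M_0),\quad M=2C_3/(\eta'\xi),\quad H=1 .
\]
Condition (i) follows from $\cL^f_\vartheta h\le\lambda_1h$ and \eqref{C2}. Condition (ii) follows from $G(s,t,x)\le e^{-\eta'(t-s)}$.
\end{proof}

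\section{The existence of a measure solution and of an optimal control}

\begin{thm}\label{thm:exist}
Suppose Assumptions \ref{A1} and \ref{A2} hold. For each $\theta\in[0,1]$ there is a measure solution. All measure solutions have the same eigenvalue $\lambda(\theta)$, and
\[
\lambda(\theta)=\inf_{\pi\in\Pi}\Gamma(\theta,x,\pi)=\Gamma(\theta,x,f)\qquad\text{for all }x\in S
\]
and every Borel minimizing selector $f$ of \eqref{mHJB}. The function $\lambda$ is Lipschitz on $[0,1]$, and $0\le\lambda(\theta)\le\rho\theta$.
\end{thm}

\begin{proof}
Step 1. We solve a perturbed equation. Fix $\eps\in(0,1]$ and a probability measure $\varsigma$ on $\{x\in S_0:\ub_\theta(x)=m(\theta)\}$. Put $\mu_0:=\max(m(\theta),-\delta/2)$. For $\psi\in\cP$ and $\mu\ge\mu_0$ define
\[
\frac1{h_{\psi,\mu}}:=\max_a\frac{\mu-b_\theta}{F_\psi+\eps},\qquad I_\psi(\mu):=\int_{S_0}h_{\psi,\mu}\,d\nu .
\]
Off $S_0$, \eqref{drift} gives $F_\psi+\eps\le(M_0+1)V+C_0F_{V\nu}\le C_0V(-b_\theta-\delta/2)$. So $h_{\psi,\mu}\le C_0V$ there. The map $I_\psi:[\mu_0,\infty)\to(0,\infty]$ is continuous and strictly decreasing, and $I_\psi(\mu)\le(C_1+1)\nu(S_0)/(\mu-\mu_0)$. Let $\mu(\psi)$ be the least $\mu\ge\mu_0$ with $I_\psi(\mu)\le1$, and put
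\[
\Phi\psi:=h_{\psi,\mu(\psi)}\,\nu+\big(1-I_\psi(\mu(\psi))\big)\varsigma\in\cP .
\]

If $\psi_n\to\psi$, then $h_{\psi_n,\mu}=(1+o(1))h_{\psi,\mu}$, uniformly in $\mu$ and locally uniformly in $x$. Hence $\mu(\psi_n)\to\mu(\psi)$ and the densities converge pointwise. On $S_0$ they are eventually bounded if $\mu(\psi)>\mu_0$. Otherwise they are eventually dominated by the integrable function $2h_{\psi,\mu_0}$. So $\Phi$ is continuous.

The Schauder--Tychonoff theorem gives a fixed point $\psi_\eps=h_\eps\nu+s_\eps\varsigma$, with parameter $\mu_\eps$. Lemma \ref{lem:verif} gives $\mu_\eps\ge0$. Thus $s_\eps>0$ is possible only if $\mu_\eps=\mu_0=m(\theta)$.

Step 2. The $\mu_\eps$ are bounded. Let $\eps\to0$ along a sequence such that $\mu_\eps\to\lambda$ and $\psi_\eps\to\psi\in\cP$. Since $h_\eps\ge\uF_{\psi_\eps}/(C+\max_a\bar q)$, Lemma \ref{lem:harnack} shows that $F_\psi>0$ everywhere. Hence $1/h_\eps\to1/h$ locally uniformly, where $h$ is given by \eqref{recip}. It follows that $\psi=h\nu$ on the open set $\{h<\infty\}$. Fatou's lemma gives $\int_{S_0}h\,d\nu\le1$. So $(\lambda,\psi)$ is a measure solution.

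Step 3. Let $(\lambda,\psi)$ be any measure solution. Lemma \ref{lem:verif} gives $\Gamma(\theta,x,f)\le\lambda$. Take a schedule equal to $0$ on $(-\infty,-T]$ and to $\theta$ on $[1-T,0]$. By Propositions \ref{prop:U} and \ref{prop:growth}, for every $\pi$,
\[
E^\pi_x\exp\Big(\theta\int_0^Tc_s\,ds\Big)\ge U(0,x)\ge C_{x,\eta}^{-1}\,e^{(\lambda-2\eta)T}.
\]
So $\Gamma(\theta,x,\pi)\ge\lambda$. Finally, each $\Gamma(\cdot,x,\pi)$ is convex on $[0,\beta]$. By \eqref{Gamma} it is Lipschitz on $[0,1]$ with constant $\rho\beta/(\beta-1)$, and so is the infimum over $\pi$.
\end{proof}

Put $Z_\theta:=\{x:\ub_\theta(x)=\lambda(\theta)\}$. This is the compact null set on which $h=\infty$. The uniqueness theorem and the vanishing discount limit both rest on a strong comparison principle for the following objects.

\begin{definition}\label{def:anc}
An \emph{ancient solution} for $\theta$ is a vaguely continuous family $\psi_t=u(t,\cdot)\nu+\sigma\in\cC$, $t\le0$, such that
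\begin{enumerate}[(i)]
\item $\sigma$ is carried by $Z_\theta$ and does not depend on $t$;
\item $u$ is positive and continuous on $(-\infty,0]\times Z_\theta^c$, and there
\begin{equation}\label{anc}
\partial_tu=\min_a\big[F_{\psi_t}+(b_\theta-\lambda(\theta))u\big];
\end{equation}
\item for each $x\notin Z_\theta$, $\log(u(t,x)/F_{\psi_t}(x,a))$ is bounded in $(t,a)$;
\item $\log\psi_t(S_0)=o(|t|)$ as $t\to-\infty$.
\end{enumerate}
\end{definition}

Measure solutions are constant ancient solutions. Positive multiples and backward time shifts of ancient solutions are ancient solutions.

\begin{lemma}\label{lem:touch}
\begin{enumerate}[(a)]
\item Fix $x$. For $i=1,2$, let $u^i>0$ solve the scalar equation \eqref{anc} on $(-\infty,0]$ with a positive continuous forcing term $F^i(t,a)$ in place of $F_{\psi_t}(x,a)$, and let $\log(u^i/F^i)$ be bounded. If $F^1\le F^2$, then $u^1\le u^2$.
\item Let $\psi^1,\psi^2$ be ancient solutions with $\sigma^1\le\sigma^2$ and $F_{\psi^1_t}\le F_{\psi^2_t}$ on $S_0\times A$ for all $t\le0$. If equality holds for $t=0$ at some $(x_0,a_0)\in S_0\times A$, then $\psi^1_t=\psi^2_t$ for all $t\le0$.
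\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $y:=\log(u^1/u^2)$ is bounded above. Where $y>0$,
\[
y'\le\max_a\frac{F^2}{u^2}(e^{-y}-1)\le-C^{-1}(1-e^{-y}).
\]
If $y$ were positive at some time, it would tend to $+\infty$ as $t\to-\infty$, which is impossible.

(b) Put $d_t:=\psi^2_t-\psi^1_t$. By (a), $d_t\ge0$ on $S_0$. Hence $w:=e^{\lambda(\theta)t}(u^1-u^2)1_{S_0^c}$ satisfies $\partial_tw\le\max_a\cL^a_\theta w$ off $S_0$. Lemma \ref{lem:comp}(b) applies, by (iv) and $\lambda(\theta)\ge0$. So $d_t\ge0$ on $S$.

Let $O$ be the largest open set on which $d_0=0$. It is nonempty because $F_{d_0}(x_0,a_0)=0$. For $x\in O\setminus Z_\theta$, the function $z:=(u^2-u^1)(\cdot,x)$ is nonnegative, vanishes at $t=0$, and satisfies $z'\ge\uF_{d_t}(x)-Cz$. Therefore $\uF_{d_t}(x)=0$ for all $t\le0$, and all the $d_t$ vanish on the open set $\{y:\uk(x,y)>0\}$. Since $Z_\theta$ is null, $O\setminus Z_\theta$ is dense in $O$. So the same conclusion holds for every $x\in O$. In particular these open sets lie in $O$. By Assumption \ref{A2} they cover $S$.
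\end{proof}

We call $\theta$ \emph{regular} if $\lambda(\theta)>m(\theta)$. In that case $Z_\theta$ is empty and $h$ is a continuous solution of \eqref{eHJB}. The regular parameters form a relatively open subset of $[0,1]$. It contains $0$, because $m(0)<0$. We call $\theta$ \emph{condensed} if every measure solution has $\sigma\ne0$. In that case $\lambda(\theta)=m(\theta)$, and \eqref{eHJB} has no positive solution $h\le CV$ for any $\lambda$.

\begin{thm}\label{thm:class}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item If $\theta$ is not condensed, the measure solution is unique up to a positive factor.
\item If $\theta$ is condensed, every nonzero finite measure on $Z_\theta$ is the singular part of exactly one measure solution.
\item Let $I(\theta):=\int_{S_0}(m(\theta)-\ub_\theta)^{-1}d\nu$. Then $\theta$ is regular if $I(\theta)=\infty$, and condensed if $C_1I(\theta)<1$.
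\end{enumerate}
\end{thm}

\begin{proof}
Part (3) follows from \eqref{hbound}. For two solutions, put $K:=\max_{S_0\times A}F_{\psi^1}/F_{\psi^2}$. If $\sigma^1\le K\sigma^2$, Lemma \ref{lem:touch}(b) gives $\psi^1=K\psi^2$. Taking $\sigma^1=0$ proves (1). If $\sigma^1=\sigma^2\ne0$, we may order the solutions so that $K\ge1$. Then $\psi^1=K\psi^2$, which forces $K=1$.

For existence in (2), let $\varsigma$ be the given measure divided by its mass, and repeat the construction in Theorem \ref{thm:exist}. On $S_0$ we have $h_\eps\le(C_1+1)/(m(\theta)-\ub_\theta)$, and this bound is integrable by (3). So the limit is $h\nu+s\varsigma$ for some $s\ge0$. Since $\theta$ is condensed, $s>0$, and we rescale.
\end{proof}

\section{The vanishing discount limit}

From now on $\vartheta(t)=e^{\alpha t}$ with $\alpha\le1/2$, so that $U(t,x)=\varphi_\alpha(e^{\alpha t},x)$. Constants do not depend on $\alpha$. Put $L:=\log(1/\alpha)$ and
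\[
N_\alpha(\theta):=\int_{S_0}\varphi_\alpha(\theta,\cdot)\,d\nu,\quad
\Lambda(\theta):=\int_0^\theta\lambda(s)\frac{ds}s,\quad
R_\alpha(\theta):=\log N_\alpha(\theta)-\frac{\Lambda(\theta)}\alpha .
\]

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $\alpha\to0$.
\begin{enumerate}
\item $\alpha\log\varphi_\alpha(\theta,x)\to\Lambda(\theta)$ locally uniformly on $[0,1]\times S$.
\item $\alpha\theta\,\partial_\theta\log\varphi_\alpha(\theta,x)\to\lambda(\theta)$ locally uniformly on $(0,1]\times S$.
\item Let $\alpha_n\to0$ and $\theta_n\to\theta\in(0,1]$. There is a normalized measure solution $\psi=h\nu+\sigma$ for $\theta$ such that, along a subsequence,
\[
\frac{\varphi_{\alpha_n}(\theta_n,\cdot)}{N_{\alpha_n}(\theta_n)}\,\nu\to\psi\ \text{ vaguely},\qquad
\frac{N_{\alpha_n}(\theta_n)}{\varphi_{\alpha_n}(\theta_n,\cdot)}\to\frac1h\ \text{ locally uniformly}.
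\]
The whole sequence converges if $\theta$ is not condensed or if $Z_\theta$ is a single point.
\item Let $f_n$ be a minimizing selector of \eqref{dHJB} at $(\alpha_n,\theta_n)$. Suppose that $f$ is Borel and that, for each $x$, $f(x)$ is a cluster point of $f_n(x)$ along the subsequence in (3). Then $f$ is ergodic optimal for $\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
Step 1. We prove (1). Let $0<\theta'<\theta''\le1$ and $T:=\alpha^{-1}\log(\theta''/\theta')$. Since $\lambda$ is Lipschitz, Proposition \ref{prop:growth} gives
\begin{equation}\label{block}
|R_\alpha(\theta'')-R_\alpha(\theta')|\le C(\theta''-\theta')T+2\eta T+2\log(1+T)+\log\frac C{\eta\,\omega(\eta)} .
\end{equation}
Proposition \ref{prop:U}(a) gives
\begin{equation}\label{small}
|R_\alpha(\theta)|\le C(1+\theta/\alpha).
\end{equation}
Use \eqref{small} on $[0,\eta]$, and \eqref{block} on a fixed partition of $[\eta,1]$ with mesh at most $\eta$. We get $\limsup_{\alpha\to0}\alpha\sup|R_\alpha|\le C\eta(1+\log(1/\eta))$. Hence $\alpha R_\alpha\to0$ uniformly.

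For $x$ in a compact set,
\begin{equation}\label{scalar}
\partial_tU\le CN+\ub_{\vartheta}U\le CN+\lambda(\vartheta)U .
\end{equation}
Integrate this from the time $-L/\alpha$, up to which $U\le C$. Together with $U\ge C^{-1}N$, this yields
\begin{equation}\label{point}
|\log\varphi_\alpha(\theta,x)-\Lambda(\theta)/\alpha|\le\sup_{[0,1]}|R_\alpha|+CL ,
\end{equation}
which proves (1).

Step 2. Fix $\theta\in(0,1]$ and write $\lambda=\lambda(\theta)$, $Z=Z_\theta$. Let $D\subset Z^c$ be compact. We claim that for some $r>0$ and all small $\alpha$,
\begin{equation}\label{offZ}
\varphi_\alpha(\theta',x)\le CN_\alpha(\theta'),\qquad x\in D,\ |\theta'-\theta|\le r .
\end{equation}
By continuity and Proposition \ref{prop:growth}, there are $\eta>0$ and $r<\theta/2$ such that
\[
\ub_{\vartheta(t)}\le\lambda-2\eta\ \text{ on }D,\qquad N(t)\ge C^{-1}e^{(\lambda-\eta)(t-s)}N(s),
\]
whenever $s\le t$ and $\vartheta(s),\vartheta(t)$ are within $2r$ of $\theta$. Define $s_0$ by $\vartheta(s_0)=\theta-2r$. The first inequality in \eqref{scalar} gives
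\[
\frac{U(t,x)}{N(t)}\le C+Ce^{-\eta(t-s_0)}\frac{U(s_0,x)}{N(s_0)} .
\]
If $|\vartheta(t)-\theta|\le r$, then $t-s_0\ge C^{-1}/\alpha$. The last ratio is $e^{o(1/\alpha)}$ by Step 1. This proves \eqref{offZ}.

Step 3. We construct ancient solutions. Given $\alpha_n\to0$ and $\theta_n\to\theta$, put
\[
u_n(t,x):=e^{-\lambda t}\,\frac{\varphi_{\alpha_n}(\theta_ne^{\alpha_nt},x)}{N_{\alpha_n}(\theta_n)},\qquad\psi^n_t:=u_n(t,\cdot)\nu,\qquad t\le0 .
\]
Then $u_n$ solves \eqref{anc} on all of $S$, with $b_{\theta_ne^{\alpha_nt}}$ in place of $b_\theta$. By Proposition \ref{prop:U}(b), $\psi^n_t\in\cC$ and $|\log\psi^n_t(S_0)|\le C|t|$. For $\phi\in C_c(S)$, the functions $t\mapsto\int\phi\,d\psi^n_t$ are therefore locally Lipschitz, uniformly in $n$. So along a subsequence $\psi^n_t\to\psi_t$ vaguely, locally uniformly in $t$. Then $F_{\psi^n_t}\to F_{\psi_t}$ locally uniformly as well.

Let $\mathcal E$ be the set of all limits obtained from all such sequences. By a diagonal argument, $\mathcal E$ is compact. It is invariant under $(\psi_t)\mapsto(\psi_{t-s}/\psi_{-s}(S_0))$ for $s>0$. We check that its elements are ancient solutions.

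Condition (iv) of Definition \ref{def:anc} follows by passing to the limit in Proposition \ref{prop:growth}.

Let $x_n\to x\notin Z$. By \eqref{offZ} and Proposition \ref{prop:U}(b), the functions $u_n(\cdot,x_n)$ are locally bounded and equicontinuous. Every limit point $u(\cdot,x)$ solves the scalar equation \eqref{anc} and satisfies (iii). By Lemma \ref{lem:touch}(a), there is only one such function. Hence $u_n\to u$ locally uniformly on $(-\infty,0]\times Z^c$, the limit is continuous, and $\psi_t=u(t,\cdot)\nu$ off $Z$. This gives (ii) and (iii).

For (i), take $\phi\in C_c(S)$ and continuous functions $0\le\chi_j\le1$, equal to $1$ on $Z$, whose compact supports $D_j$ decrease to $Z$. The equation gives
\[
|\partial_tu_n|\le\max_aF_{\psi^n_t}+|\lambda-\ub_{\theta_ne^{\alpha_nt}}|\,u_n .
\]
Integrating and letting $n\to\infty$, we obtain
\[
\Big|\int\phi\chi_j\,d(\psi_t-\psi_0)\Big|\le C_{t,\phi}\Big(\nu(D_j)+\max_{D_j}(\lambda-\ub_\theta)\Big).
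\]
The right side tends to $0$ as $j\to\infty$. So the restriction of $\psi_t$ to $Z$ does not depend on $t$.

Step 4. We show that every element of $\mathcal E$ is constant in $t$. Fix $s>0$ and define $K\ge1$ by
\[
\log K:=\max\Big\{\Big|\log\frac{F_{\psi_0}(x,a)}{F_{\psi_{-s}}(x,a)}\Big|:(\psi_t)\in\mathcal E,\ x\in S_0,\ a\in A\Big\}.
\]
By shift invariance, $K^{-1}\le F_{\psi_t}/F_{\psi_{t-s}}\le K$ on $S_0\times A$, for all $t\le0$ and all elements of $\mathcal E$. Take an element that attains the maximum. Since $\sigma\le K\sigma$, Lemma \ref{lem:touch}(b) applies to one of the pairs $(\psi_t,K\psi_{t-s})$ and $(\psi_{t-s},K\psi_t)$. It gives $|\log\psi_{-js}(S_0)|=j\log K$ for all $j\ge1$. By (iv), $K=1$. Now Lemma \ref{lem:touch}(b) applies to $(\psi_t,\psi_{t-s})$ for every element of $\mathcal E$, and gives $\psi_t=\psi_{t-s}$.

Step 5. Thus $\psi_t\equiv\psi=h\nu+\sigma$, where $h:=u$ off $Z$ and $h:=\infty$ on $Z$. Equation \eqref{mHJB} holds off $Z$ by \eqref{anc}, and on $Z$ by the definition of $Z$. So $\psi$ is a normalized measure solution.

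If $x_n\to x\in Z$, then on each interval $[-T,0]$,
\[
\partial_tu_n(t,x_n)\ge\min_aF_\psi(x,a)-o(1)-o(1)\,u_n(t,x_n).
\]
Hence $\liminf u_n(0,x_n)\ge T\min_aF_\psi(x,a)$ for all $T$, that is, $u_n(0,x_n)\to\infty$. With Step 3 and Theorem \ref{thm:class}, this proves (3). It follows that
\[
b_{\theta_n}+\frac{F_{\psi^n_0}}{u_n(0,\cdot)}\longrightarrow b_\theta+\frac{F_\psi}h\quad\text{locally uniformly on }S\times A .
\]
By \eqref{dHJB}, the minimum over $a$ of the left side is $\alpha_n\theta_n\partial_\theta\log\varphi_{\alpha_n}(\theta_n,\cdot)$. The minimum of the right side is $\lambda$. This proves (2). Cluster points of minimizers on the left are minimizers on the right, so (4) follows from Theorem \ref{thm:exist}.
\end{proof}

\section{The rate of convergence}

By Theorem \ref{thm:main}(3), for fixed $\theta\in(0,1]$ and $x\notin Z_\theta$,
\begin{equation}\label{reduce}
\log\varphi_\alpha(\theta,x)=\Lambda(\theta)/\alpha+R_\alpha(\theta)+O(1).
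\end{equation}
So it remains to estimate $R_\alpha$. We give two upper bounds, and then exact asymptotics.

\begin{thm}\label{thm:rate}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $\alpha\to0$.
\begin{enumerate}
\item On every compact interval $J\subset[0,1]$ of regular parameters, the oscillation of $R_\alpha$ stays bounded. In particular, if $\theta>0$ and all points of $[0,\theta]$ are regular, then $\alpha\mathscr J^*_\alpha(\theta,x)=\Lambda(\theta)/\theta+O(\alpha)$ for every $x$.
\item Suppose that
\begin{equation}\label{volume}
\omega(\eta)\ge\eta^{C}\quad\text{for some $C$ and all small }\eta .
\end{equation}
Then for $0\le\theta'<\theta''\le1$,
\begin{equation}\label{univ}
|R_\alpha(\theta'')-R_\alpha(\theta')|\le CL+C(\sqrt{\theta''}-\sqrt{\theta'})\sqrt{L/\alpha}.
\end{equation}
Hence $\alpha\log\varphi_\alpha(\theta,x)=\Lambda(\theta)+O(\sqrt{\alpha L})$, locally uniformly on $[0,1]\times S$.
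\end{enumerate}
\end{thm}

Condition \eqref{volume} holds, for example, if $S_0$ is a ball in $\mathbb R^d$ on which $\nu$ has a density bounded away from zero, and $c,\bar q$ are H\"older continuous in $x$, uniformly in $a$.

\begin{proof}
(1) We first show that the normalized solution is Lipschitz in the parameter. Let $h,h'$ be the solutions for $\theta,\theta'\in J$, let $f'$ be a selector for $h'$, and put $\eps:=|\theta-\theta'|$. By Lemma \ref{lem:apriori}, $h,h'\le CV$ uniformly on $J$. Hence
\[
(\cL^{f'}_{\theta'}-\lambda(\theta'))h\ge-C\eps(1+c)V .
\]
Let $h/h'$ attain its maximum $K$ over $S_0$ at $x_0$, and put $d:=Kh'-h+C'\eps W$. Off $S_0$ we have $\cL^a_{\theta'}W\le-(\beta\delta+(\beta-1)c)W$. On $S_0$ we have $d\ge C'\eps$. So for a large fixed $C'$,
\[
(\cL^{f'}_{\theta'}-\lambda(\theta'))d\le C\eps1_{S_0}\le Cd\,1_{S_0}.
\]
Lemma \ref{lem:comp}(b), applied to $-e^{\lambda(\theta')t}d$, gives $d\ge0$. Therefore $\uF_{d\nu}\le(C+\max_a\bar q)d$, and Lemma \ref{lem:harnack} gives
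\[
K-1\le\int_{S_0}d(x)\,\nu(dx)\le Cd(x_0)\le C\eps .
\]
Thus $h-h'\le(K-1)h'+C'\eps W\le C\eps W$. By symmetry, $|h-h'|\le C|\theta-\theta'|W$.

Now apply Lemma \ref{lem:barrier} with $\theta(t)=\vartheta(t)$ and $\epsilon(t)=\epsilon_0e^{-\delta(t-t_0)/2}+C\alpha\vartheta(t)$. Its hypotheses hold for small $\alpha$, and $\int\epsilon\le C$. For $0<\theta'<\theta''$ in $J$ we get
\[
-C\le R_\alpha(\theta'')-R_\alpha(\theta')\le C+\log\big(\sup\nolimits_{S_0}\varphi_\alpha(\theta',\cdot)/N_\alpha(\theta')\big).
\]
If $\min J>0$, take $\theta'=\min J$ and use \eqref{offZ}. Otherwise let $\theta'\downarrow0$ and use Proposition \ref{prop:U}(a).

(2) Use the grid $\theta_j=j^2\alpha L$. On $[0,\theta_1]$, \eqref{small} gives $|R_\alpha|\le CL$. On a subinterval $[\theta',\theta'']$ of $[\theta_j,\theta_{j+1}]$ with $j\ge1$, we have $T\le2/(j\alpha)$ and $(\theta''-\theta')T\le6L$. So \eqref{block} with $\eta=\alpha$ bounds the increment by $CL$. Counting cells gives \eqref{univ}, and \eqref{point} gives the last claim.
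\end{proof}

We now describe a singular part that moves. Put
\[
g_\theta(x):=m(\theta)-\ub_\theta(x),\qquad \Delta(\theta,r,x):=\int_0^rg_{\theta e^s}(x)\,ds .
\]
The quantity $\Delta/\alpha$ is the loss from staying at $x$ while the parameter runs between $\theta$ and $\theta e^r$.

\begin{assumption}\label{A3}
The interval $J=[\theta_1,\theta_2]\subset(0,1]$, $\theta_1<\theta_2$, consists of condensed parameters, and $k_0:=\min_{S_0\times A\times S_0}k>0$. There are $\gamma>1$, $p\ge1$ and a continuous $\kappa:J\to(0,\infty)$ such that:
\begin{enumerate}[(i)]
\item $\nu\{x\in S_0:g_\theta(x)\le\eta\}\le C\eta^\gamma$ for all $\theta\in J$ and $\eta>0$;
\item for each $\eps>0$ there is $r_0>0$ such that, if $0<r\le r_0$ and $\theta,\theta e^r\in J$,
\begin{gather*}
\min_{x\in S_0}\Delta(\theta,r,x)\ge(1-\eps)\kappa(\theta)r^{p+1},\\
\nu\{x\in S_0:\Delta(\theta,r,x)\le(1+\eps)\kappa(\theta)r^{p+1}\}\ge r_0\,r^{p\gamma}.
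\end{gather*}
\end{enumerate}
\end{assumption}

Section 7 gives an example with $p=1$, where the minimum over actions creates a corner in $\ub_\theta$. It also shows that a smooth nondegenerate maximum gives $p=2$.

\begin{thm}\label{thm:local}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. For $x\notin Z_{\theta_1}\cup Z_{\theta_2}$, as $\alpha\to0$,
\[
\alpha\log\frac{\varphi_\alpha(\theta_2,x)}{\varphi_\alpha(\theta_1,x)}=\int_J\lambda(s)\frac{ds}s
-(1+o(1))\big((\gamma-1)\alpha L\big)^{\frac p{p+1}}\int_J\big((p+1)\kappa(s)\big)^{\frac1{p+1}}\frac{ds}s .
\]
\end{thm}

\begin{proof}
Step 1. We localize. Fix $\eps\in(0,1/4)$ and $\theta_*\in J$, and write $\kappa_*=\kappa(\theta_*)$. Put $L_1:=\frac{p(\gamma-1)}{p+1}L$ and
\begin{equation}\label{mu}
\mu:=\min_{\tau>0}\Big(\frac{L_1}\tau+\kappa_*\alpha^p\tau^p\Big)=\big((p+1)\kappa_*\big)^{\frac1{p+1}}\big((\gamma-1)\alpha L\big)^{\frac p{p+1}} .
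\end{equation}
The minimizer is $\tau_*=(L_1/(p\kappa_*\alpha^p))^{1/(p+1)}$. Both $\tau_*$ and $1/\mu$ equal $\alpha^{-p/(p+1)+o(1)}$. Hence
\begin{equation}\label{scales}
\tau_*(\alpha\tau_*)^{p\gamma}=e^{-(1+o(1))L_1},\qquad \mu^{\gamma-1}=e^{-(1+o(1))L_1}.
\end{equation}

Let $O$ be a neighbourhood of $\theta_*$ in $J$. We take it so small that $|\kappa/\kappa_*-1|\le\eps$ on $O$, and that Assumption \ref{A3}(ii) holds for all $\theta,\theta e^r\in O$ with $(1\pm\eps)\kappa(\theta)$ replaced by $(1\pm2\eps)\kappa_*$. It will be shrunk once more in Step 3. For a fixed interval $[\theta',\theta'']\subset O$, let $t_0,t_1$ be the corresponding times and $T:=t_1-t_0$. We shall prove that for small $\alpha$,
\begin{equation}\label{goal}
-\mu_+T-CL\le R_\alpha(\theta'')-R_\alpha(\theta')\le-\mu_-T+CL,
\end{equation}
where $\mu_+:=\frac{1+2\eps}{1-\eps}\mu$ and $\mu_-:=(1-3\eps)\mu$. This suffices. Indeed, by compactness $J$ splits into finitely many such intervals. We sum \eqref{goal} over them, let $\alpha\to0$ and then $\eps\to0$, and use \eqref{reduce}.

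Below we use that $\lambda=m$ on $J$ and that
\[
\int_s^tg_{\vartheta(r)}(x)\,dr=\alpha^{-1}\Delta(\vartheta(s),\alpha(t-s),x).
\]
Put $w(s,t):=\int_{S_0}\exp(-\int_s^tg_{\vartheta(r)}\,dr)\,d\nu$.

Step 2. We prove the lower bound. On $S_0$ we have $\partial_tU\ge k_0N+\ub_\vartheta U$. So the function $n(t):=\exp(R_\alpha(\vartheta(t))-R_\alpha(\theta'))$ satisfies the renewal inequality
\begin{equation}\label{renewal}
n(t)\ge k_0\int_{t_0}^tw(s,t)n(s)\,ds .
\end{equation}
For small $\alpha$ we have $\tau_*<T$. If $t-s\le\tau_*$, then $[s,t]$ lies in a subinterval of $[t_0,t_1]$ of length $\tau_*$. Since $g\ge0$ on $S_0$, Assumption \ref{A3}(ii) gives
\[
w(s,t)\ge w_*:=C^{-1}(\alpha\tau_*)^{p\gamma}\exp\big(-(1+2\eps)\kappa_*\alpha^p\tau_*^{p+1}\big).
\]
By \eqref{mu} and \eqref{scales}, $k_0\eps\tau_*w_*\ge e^{-(1+2\eps)\mu\tau_*}$ for small $\alpha$.

Put $y(t):=n(t)e^{\mu_+(t-t_0)}$. For $t\ge t_0+\tau_*$, restrict the integral in \eqref{renewal} to $[t-\tau_*,t-(1-\eps)\tau_*]$. This shows that $y(t)$ is at least the minimum of $y$ over that interval. Hence $y(t_1)\ge\min_{[t_0,t_0+\tau_*]}y$. On $[t_0,t_0+1]$ we have $n\ge C^{-1}$, because $N$ is nondecreasing. On $[t_0+1,t_0+\tau_*]$, \eqref{renewal} then gives $n\ge C^{-1}w_*\ge e^{-CL}$. This proves the lower bound in \eqref{goal}.

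Step 3. We prove the upper bound. Apply Lemma \ref{lem:patch} to a normalized solution $h\nu+\sigma$ for $\theta_*$, with $\ell(t):=m(\vartheta(t))-\mu_-$. Where $h<\infty$,
\[
\cL^f_\vartheta h=m(\theta_*)h-F_\sigma+(\vartheta-\theta_*)c\,h .
\]
On $S_0$ we have $F_\sigma\ge k_0\sigma(S_0)>0$. This strictly positive term is what allows a growth rate $\ell$ below $m$.

Let $\iota:=\sup_{[t_0,t_1]}(|\ell-m(\theta_*)|+|\vartheta-\theta_*|)$. Since $m(\theta_*)\ge0$, we have $\ell\ge-\iota$. On $S_0\cap\{h\le M\}$, the left side of condition (i) minus its right side is at most
\begin{equation}\label{in}
-k_0\sigma(S_0)+C(\zeta+\xi)+CM\iota .
\end{equation}
Off $S_0$ we have $h\le C_0V$ and $\cL^a_\vartheta V\le-(\delta+(1-\vartheta)c)V$. So there the same difference is at most
\begin{equation}\label{out}
\big[C\iota-\zeta\delta+2\xi M_0\big]V+\big[C_0(\vartheta-\theta_*)^+-\zeta(1-\vartheta)\big]cV .
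\end{equation}
Put $\xi:=\zeta\delta/(4M_0)$, and fix $\zeta$ so small that $C(\zeta+\xi)\le k_0\sigma(S_0)/2$ in \eqref{in}.

We turn to condition (ii). Here $G(s,t,x)=\exp(\mu_-\tau-\int_s^tg_\vartheta)$ with $\tau=t-s$. Assumption \ref{A3}(i) gives $\int_{S_0}e^{-ug_\theta}d\nu\le Cu^{-\gamma}$ for $u>0$. By Jensen's inequality in the time variable, it follows that
\[
\int_{S_0}\exp\Big(-\eps\int_s^tg_\vartheta\Big)d\nu\le C\tau^{-\gamma}.
\]
We bound the remaining part $(1-\eps)\int_s^tg_\vartheta$ from below by Assumption \ref{A3}(ii), and use $\mu\tau-\kappa_*\alpha^p\tau^{p+1}\le L_1$. This gives
\[
\int_{S_0}G(s,t,\cdot)\,d\nu\le C\tau^{-\gamma}e^{(1-3\eps)\min(\mu\tau,L_1)},\qquad G\le H:=e^{L_1}\ \text{ on }S_0 .
\]
Split the $\tau$-integral at a fixed $T_0$ and at $1/\mu$. For small $\alpha$ and $\nu(Y)\le2/M$,
\[
\int_Y\int_{t_0}^tG\,ds\,d\nu\le\frac{6T_0}M+CT_0^{1-\gamma}+C\mu^{\gamma-1}e^{(1-3\eps)L_1}.
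\]
The last term tends to $0$ by \eqref{scales}. So we can fix $T_0$, and then $M$, such that (ii) holds for small $\alpha$. These choices remain valid if $O$ is made smaller.

Finally, shrink $O$ so that \eqref{in} and \eqref{out} are nonpositive for small $\alpha$. This is possible for the second bracket in \eqref{out} also when $\theta_*=1$, because then $\vartheta\le\theta_*$. Lemma \ref{lem:patch} now gives the upper bound in \eqref{goal}.
\end{proof}

For $p=1$ the three estimates combine into an expansion of the optimal cost itself.

\begin{thm}\label{thm:global}
Suppose Assumptions \ref{A1}, \ref{A2} and \eqref{volume} hold. Let $\Theta\subset(0,1)$ be open, and suppose that almost every parameter outside $\Theta$ is regular. Suppose that Assumption \ref{A3} holds on every compact interval in $\Theta$, with $p=1$ and with the same $\gamma$ and $\kappa$. Then for $\theta\in(0,1]$ and $x\notin Z_\theta$, as $\alpha\to0$,
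\[
\alpha\mathscr J^*_\alpha(\theta,x)=\frac1\theta\int_0^\theta\frac{\lambda(s)}s\,ds
-\Big(\frac1\theta\int_{\Theta\cap(0,\theta)}\sqrt{2(\gamma-1)\kappa(s)}\,\frac{ds}s+o(1)\Big)\sqrt{\alpha\log\frac1\alpha}.
\]
\end{thm}

\begin{proof}
Comparing Theorem \ref{thm:local} with \eqref{univ} gives $\sqrt{\kappa(s)}/s\le C/\sqrt s$ on $\Theta$. So the integral is finite. Given $\eps>0$, choose finitely many disjoint compact intervals in $(0,\theta)$, each contained in $\Theta$ or in the open set of regular parameters, whose complement in $[0,\theta]$ has $\int ds/\sqrt s<\eps$.

Now add the increments of $\sqrt{\alpha/L}\,R_\alpha$. On the intervals in $\Theta$, their limits are given by Theorem \ref{thm:local} and \eqref{reduce}. On the regular intervals they tend to $0$, by Theorem \ref{thm:rate}(1). On the complement their total is at most $C\eps+o(1)$ in absolute value, by \eqref{univ}. Let $\eps\to0$ and use \eqref{reduce}.
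\end{proof}

\section{Application and example}

The following model is a variant of the Gaussian hunting model of \cite{GP}. Its transition rates are unbounded.

\begin{example}[A Gaussian model with two actions]
Let $S=\mathbb R^d$ with $d\ge2$, and write $x=(x_1,x')$. A hunter at $x$ works for one of two camps, located at $ae_1$ with $a\in A=\{-1,1\}$. He changes position at a rate that grows with his distance from the chosen camp. His new position has the standard Gaussian law $\nu$. The camp $a=-1$ charges a fee, and an extra cost of size $B>0$ is incurred near the $x_1$-axis:
\[
k(x,a,y)=\bar q(x,a)=1+|x-ae_1|^2,\qquad c(x,a)=1-a+B(1-|x'|^2)^+ .
\]
Then $b_\theta(x,a)=\theta+\theta B(1-|x'|^2)^+-2-|x|^2+2a(x_1-\theta/2)$. The function $\ub_\theta$ has the single maximum point $\theta e_1/2$. With $y:=x_1-\theta/2$,
\begin{equation}\label{gex}
\begin{split}
m(\theta)&=\theta(1+B)-2-\theta^2/4,\\
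g_\theta(x)&=2|y|+\theta y+y^2+|x'|^2+\theta B\min(|x'|^2,1).
\end{split}
\end{equation}
Define
\[
\mathcal I(\theta):=\int_{\mathbb R^d}\Big(\max_a\frac{m(\theta)-b_\theta(x,a)}{\bar q(x,a)}\Big)^{-1}\nu(dx),\qquad
\Theta:=\{\theta\in(0,1):\mathcal I(\theta)<1\}.
\]
\end{example}

\begin{proposition}\label{prop:ex}
The model satisfies Assumptions \ref{A1}, \ref{A2} and \eqref{volume}. The set $\Theta$ is open and consists of condensed parameters. It contains any given point of $(0,1)$ once $B$ is large enough. For all but countably many $B$, all $\theta\in(0,1]$ and all $x\ne\theta e_1/2$,
\[
\lim_{\alpha\to0}\frac{\alpha\mathscr J^*_\alpha(\theta,x)-\Lambda(\theta)/\theta}{\sqrt{\alpha\log(1/\alpha)}}
=-\frac{\sqrt{d-1}}{4\theta}\int_{\Theta\cap(0,\theta)}\sqrt{\frac{4-s^2}s}\,ds .
\]
In particular, the rate in Theorem \ref{thm:rate}(2) cannot be improved.
\end{proposition}

\begin{proof}
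Take $V=1+|x|^2$, $\beta=2$, $\delta=1$ and $M_0=3$. Since $c$ is bounded and $\bar q\to\infty$,
\[
\cL^a_2W=\bar q\Big(\int W\,d\nu-W\Big)+2cW\le-2W
\]
outside a large closed ball $S_0$ centred at the origin. So Assumption \ref{A1} holds. Assumption \ref{A2} holds because $k\ge1$.

By \eqref{gex}, $g_\theta\ge|y|+|x'|^2$ everywhere, and $g_\theta\le C(|y|+|x'|^2)$ on $S_0$. This gives \eqref{volume}, and Assumption \ref{A3}(i) with $\gamma=(d+1)/2$.

The integrand of $\mathcal I$ is at most $3V/(|y|+|x'|^2)$, which is integrable because $d\ge2$. By dominated convergence in the variables $(y,x')$, $\mathcal I$ is continuous, so $\Theta$ is open. For fixed $\theta>0$, $\mathcal I(\theta)$ is strictly decreasing in $B$ and tends to $0$ as $B\to\infty$.

Scale a measure solution so that $\psi(S)=1$. Then $F_\psi=\bar q$. By \eqref{recip}, $\int h\,d\nu\le\mathcal I(\theta)$, with equality if $\lambda(\theta)=m(\theta)$. Hence $\theta$ is condensed if $\mathcal I(\theta)<1$, and regular if $\mathcal I(\theta)>1$. The sets $\{\theta>0:\mathcal I(\theta)=1\}$ are disjoint for different $B$. So they are Lebesgue null for all but countably many $B$.

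It remains to check Assumption \ref{A3}(ii). Put $P_\theta(z):=2|z|+\theta z$ and $x_1=\theta/2+rz$. By \eqref{gex}, uniformly for $\theta$ in a compact subset of $(0,1]$ and for all $x$,
\[
\Delta(\theta,r,x)\ge(1-Cr)\,r^2\int_0^1P_\theta(z-\theta s/2)\,ds-Cr^3 .
\]
For $|z|\le1$ we also have
\[
\Delta(\theta,r,x)\le r^2\int_0^1P_\theta(z-\theta s/2)\,ds+Cr^3+Cr|x'|^2 .
\]
The integral is minimal at some $z_*\in[0,\theta/2]$. On that interval it equals $\theta^{-1}[(2+\theta)z^2+(2-\theta)(\theta/2-z)^2]$, so its minimum is
\[
\kappa(\theta)=\theta(4-\theta^2)/16 .
\]
For small fixed $\eps'>0$, the set $\{|z-z_*|\le\eps',\ |x'|^2\le\eps'r\}$ has measure at least $C^{-1}r^{(d+1)/2}$. Thus (ii) holds with $p=1$. Theorem \ref{thm:global} now gives the limit, since $2(\gamma-1)\kappa(s)=(d-1)s(4-s^2)/16$.
\end{proof}

\begin{remark}
A smooth maximum gives a different exponent. Let $S=\mathbb R^d$ with $d\ge3$, let $\nu$ have a positive continuous density, let $k_0>0$, and let $J\subset(0,1]$ be a compact interval of condensed parameters. Suppose that for $\theta\in J$ the function $\ub_\theta$ has a single maximum point $x^*(\theta)$, interior to $S_0$. Suppose also that $\ub$ is jointly $C^2$ near this curve, with negative definite Hessian $-Q(\theta)$ in $x$, and that $v(\theta):=\theta\,dx^*/d\theta\ne0$.

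Then $g_\theta$ is comparable to $|x-x^*(\theta)|^2$ on $S_0$. As $r\to0$, uniformly for bounded $z$,
\[
r^{-3}\Delta(\theta,r,x^*(\theta)+rz)\to\tfrac12\langle Q(z-v/2),z-v/2\rangle+\tfrac1{24}\langle Qv,v\rangle .
\]
So Assumption \ref{A3} holds with $p=2$, $\gamma=d/2$ and $\kappa=\langle Qv,v\rangle/24$. The correction in Theorem \ref{thm:local} is then
\[
-(1+o(1))\,2^{-5/3}\Big((d-2)\,\alpha\log\frac1\alpha\Big)^{2/3}\int_J\langle Qv,v\rangle^{1/3}\,\frac{ds}s .
\]
\end{remark}

\end{document}
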